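\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sH}{\mathsf{H}}
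\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}


\begin{document}

\title[The gain operator for Maxwell's equations]{Existence and non-existence of the gain operator in the optimal control of Maxwell's equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Bolza problem for the Maxwell system with zero conductivity, boundary controls with values in $H^{1/2}$, and final state weighted in the energy norm. Bucci and Eller left open whether the gain operator $B^*P(t)$ has a meaning on the domain of the generator, or on some dense set of states. With $B^*$ understood through its Yosida extension, we show that the answer is negative in general. The example is a solid torus filled with a real-analytic birefringent medium whose two transit times have a rational ratio $p/q$, in lowest terms. If $p+q$ is odd and the horizon is long enough, the gain fails to exist on the domain of the generator on explicit intervals of time, and the states for which it exists at almost every time lie in a closed hyperplane. If $p+q$ is even, it exists on that domain outside a discrete set of times. For a generic smooth, positively curved convex cavity in vacuum, it exists on that domain at all times before the final one, and $P(t)$ solves a Riccati equation with an explicitly corrected control weight.
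\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$ and outward unit normal $\nu$. An electromagnetic field $y=(e,h)$ in $\Omega$, driven by a tangential boundary field $g$, satisfies
\begin{equation}\label{e:maxwell}
\ve e_t=\nabla\times h,\qquad \mu h_t=-\nabla\times e\quad\text{in }\Omega,\qquad \nu\times h=g\quad\text{on }\Gamma .
\end{equation}
The matrices $\ve,\mu$ are real, symmetric, positive definite, smooth on $\overline\Omega$ and independent of time. The conductivity is zero throughout this paper. We use the state and control spaces of \cite{BE}, namely $Y=L^2(\Omega,\C^6)$ and $U=H^{1/2}_{\tan}(\Gamma)$, with
\[
\|y\|_Y^2=(\ve e,e)_{L^2(\Omega)}+(\mu h,h)_{L^2(\Omega)},\qquad (f,g)_U=(\Lambda f,g)_{L^2(\Gamma)},\quad \Lambda=\sqrt{-\Delta_\Gamma}
\]
(see Remark~\ref{r:Lambda}). Then \eqref{e:maxwell} reads $y'=Ay+Bg$. Here $A$ is skew-adjoint with domain $\cD(A)=H(\mathrm{curl},\Omega)\times H_0(\mathrm{curl},\Omega)$, and $B^*(e,h)=\Lambda^{-1}e_{\tan}$ on $\cD(A)$. Fix $\alpha>0$ and $T>0$.

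\begin{problem}\label{p:problem}
Given $t\in[0,T)$ and $x\in Y$, minimize
\[
J_t(g)=\alpha\int_t^T\|g(r)\|_U^2\,dr+\|y(T)\|_Y^2
\]
over $g\in L^2(t,T;U)$, where $y$ solves \eqref{e:maxwell} with $y(t)=x$.
\end{problem}

Bucci and Eller \cite{BE} proved that the minimum is a quadratic form $(P(t)x,x)_Y$, and that the optimal control is obtained by applying $-\alpha^{-1}B^*P(\cdot)$ to the optimal state. Formally, $P(T)=I$ and
\begin{equation}\label{e:RE}
\frac{d}{dt}(P(t)x,x')_Y+(P(t)Ax,x')_Y+(P(t)x,Ax')_Y=\frac1\alpha\,(\cG(t)x,\cG(t)x')_U
\end{equation}
for $x,x'\in\cD(A)$, where $\cG(t)=B^*P(t)$ is the \emph{gain operator}. In \cite{BE} this Riccati equation is justified only for the optimal cost operators $P_n$ of regularized problems, in which $n(n-A)^{-1}y(T)$ is penalized in place of $y(T)$. These operators converge strongly to $P$. Whether $B^*P(t)$ itself has a meaning on $\cD(A)$, or on another dense subset of $Y$, is left open at the end of \cite[Section~3]{BE}.

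The difficulty is typical of hyperbolic problems. On a finite horizon it is usually removed by taking smoothing weights in the cost \cite{DLT,Tr,LT}. Without smoothing, the infinite horizon theory of Staffans \cite{St} and of Weiss and Weiss \cite{WW} replaces $B^*$ with its Yosida extension and corrects the control weight; an example of Weiss and Zwart \cite{WZ} shows that both changes are needed. That theory assumes that a certain spectral factor has a limit at $+\infty$. The assumption can fail for suitably chosen transfer functions \cite{WW}, and it has been verified for a class of hyperbolic systems in one space dimension \cite{HJZ}. The integral and Lur'e forms of the Riccati equation \cite{Mi2,OS} avoid it, because they do not refer to $B^*P$. These results do not decide whether the gain exists for a given equation in several space dimensions. We show that for the Maxwell system the answer depends on the cavity, and that it can be negative with real-analytic boundary and coefficients.

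\subsection{Main results}
There are three natural limits by which one may try to define $B^*P(t)x$. The first two use the bounded operators
\[
B_\lambda^-=B^*\lambda(\lambda-A^*)^{-1},\qquad B_\lambda^+=B^*\lambda(\lambda+A^*)^{-1},\qquad\lambda\to+\infty,
\]
both of which converge to $B^*$ on $\cD(A)$. The weak limit of $B_\lambda^-$, wherever it exists, is the Yosida extension used in \cite{WW}. The limit of $-\alpha^{-1}B_\lambda^+P(t)x$ is the initial value of the optimal control in the sense of Abel means. The third candidate is the limit of the approximating gains $B^*P_n(t)x$ of \cite{BE}.

Our example is the \emph{birefringent ring}
\begin{equation}\label{e:ring}
\begin{gathered}
\Omega=\{(\varpi\cos\varphi,\varpi\sin\varphi,-\rho\sin\theta)\colon 0\le\rho<1,\ \theta,\varphi\in\R\},\qquad \varpi=2+\rho\cos\theta,\\
\ve=\varpi^{-1}(I-\mathbf t\otimes\mathbf t)+a^2\varpi\,\mathbf t\otimes\mathbf t,\qquad
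\mu=\varpi^{-1}(I-\mathbf t\otimes\mathbf t)+b^2\varpi\,\mathbf t\otimes\mathbf t ,
\end{gathered}
\end{equation}
where $\mathbf t=(-\sin\varphi,\cos\varphi,0)$ and $a,b>0$. The two polarizations cross a meridian disc in times $2a$ and $2b$. We assume that these are commensurable:
\[
2a=p\ell,\qquad 2b=q\ell,\qquad T_*:=pq\ell,
\]
with $\ell>0$ and coprime positive integers $p,q$.

\begin{theorem}[Main result]\label{t:main}
Consider Problem~\ref{p:problem} for the ring \eqref{e:ring}. In {\bf S1}--{\bf S4}, let $t\in[0,T)$ and $T-t\notin\ell\Z$.
\begin{enumerate}
\item[\bf S1.] There exist $\cG(t)\in\cL(\cD(A),U)$ and three operators on $U$ (a compact self-adjoint $\Theta$, an isomorphism $S$ and a unitary $\cU$) such that, for every $x\in\cD(A)$,
\begin{align}
B_\lambda^-P(t)x&=S^*\lambda^{i\Theta}\cG(t)x+o(1),\qquad B_\lambda^+P(t)x=S^{-1}\lambda^{i\Theta}\cG(t)x+o(1),\label{e:asy}\\
B^*P_n(t)x&=\cU\,n^{i\Theta}\cG(t)x+o(1)\label{e:asy-n}
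\end{align}
in the norm of $U$, as $\lambda,n\to\infty$. The operators $\Theta,S,\cU$ depend on $t$ only through the integer part of $(T-t)/\ell$.

\item[\bf S2.] On these times $\cG(\cdot)$ is strongly continuous, and \eqref{e:RE} holds with this $\cG$.

\item[\bf S3.] If $p+q$ is even, then $\Theta=0$. Thus all three limits exist in norm on $\cD(A)$.

\item[\bf S4.] If $p+q$ is odd and $(4j+1)T_*<T-t<(4j+3)T_*$ for some integer $j\ge0$, then $\ker(\Theta\cG(t))$ is a proper closed subspace of $\cD(A)$. For $x\in\cD(A)$ outside this subspace, none of the three limits exists, even weakly.

\item[\bf S5.] Let $p+q$ be odd and $T>T_*$, and fix either sign. The set of $x\in Y$ such that $B_\lambda^\pm P(t)x$ converges weakly for almost every $t\in(0,T)$ is contained in a closed hyperplane of $Y$.
\end{enumerate}
\end{theorem}

For instance, if $a=1/2$ and $b=1$, the gain fails to exist on $\cD(A)$ whenever $2<T-t<6$ and $T-t$ is not an integer. This holds for every $\alpha>0$. Since $\bigcap_m\cD(A^m)$ is dense in $\cD(A)$, some states in this intersection have an optimal control with no limit at the initial time. Statement {\bf S5} shows that no other dense set can replace $\cD(A)$. Statement {\bf S2} shows what survives: the quadratic term of \eqref{e:RE} makes sense once the rotation $\lambda^{i\Theta}$ has been removed.

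The failure requires the boundary to be refocused on itself, which does not happen in a typical convex cavity. Let $\Omega$ be convex with positive Gaussian curvature. Let $\mathfrak b$ be the billiard map on the open unit coball bundle of $\Gamma$, and $O$ the zero section. We call $\Omega$ \emph{non-focusing} if $\mathfrak b^n(O)$ is transversal to $O$ for every $n\ge1$.

\begin{theorem}\label{t:convex}
Let $\ve=\mu=I$, and let $\Omega$ be smooth, convex, positively curved and non-focusing. Put $R=I+2\alpha^{-1}\Lambda^{-1}$. For every $t\in[0,T)$ and $x\in\cD(A)$ the limit $\cG(t)x=\lim_nB^*P_n(t)x$ exists in norm, and
\[
B_\lambda^-P(t)x\longrightarrow R^{1/2}\cG(t)x,\qquad B_\lambda^+P(t)x\longrightarrow R^{-1/2}\cG(t)x .
\]
The map $\cG\colon[0,T)\to\cL(\cD(A),U)$ is strongly continuous, and \eqref{e:RE} holds on $[0,T)$. Non-focusing domains form a residual set among smooth, positively curved convex domains.
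\end{theorem}

In terms of the Yosida extension of $B^*$, this is the Riccati equation with the weight $\alpha$ replaced by $\alpha+2\Lambda^{-1}$.

The mechanism behind both theorems is the following. The norm of $U$ penalizes tangential oscillations, so at high frequency only normally incident waves matter. In the ring every such wave returns in phase, after passing through the core circle. This focal line shifts its phase by $\pm\pi/2$, according to the sign of the frequency. In time $T_*$ one polarization makes $q$ crossings and the other makes $p$, and the operator $\Lambda$ couples the two. When $p+q$ is odd, the effective control weight then has different limits at the frequencies $+\infty$ and $-\infty$. Such a jump is known to produce imaginary powers at the endpoint of a Wiener--Hopf equation; see e.g.\ \cite{Es}.

\begin{remark}\label{r:Lambda}
All we use about $\Lambda$ is that it is a positive, invertible, classical pseudodifferential operator of order one on tangential fields, and that $\Lambda^2-\nabla^*\nabla$ has order zero. This covers the usual readings of $\Delta_\Gamma$: the scalar Laplacian acting on Cartesian components (followed by tangential projection of its square root), the Bochner Laplacian, and the Hodge Laplacian, shifted by a constant if it has a kernel.
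\end{remark}

\begin{remark}
Under {\bf S4} the trace formula for $B^*$ is unavailable as well. The mean $\frac12(B_\lambda^++B_\lambda^-)=B^*\lambda^2(\lambda^2-A^2)^{-1}$ depends on the electric component only, and it converges to $\Lambda^{-1}e_{\tan}$ whenever $e\in H(\mathrm{curl},\Omega)$. Since $S^*+S^{-1}=(S^*S+I)S^{-1}$ is invertible, \eqref{e:asy} shows that the electric component of $P(t)x$ is not in $H(\mathrm{curl},\Omega)$ when $\Theta\cG(t)x\ne0$.

We make no claim about irrational ratios $a/b$, about the times $T-t\in\ell\Z$, or about uniqueness for \eqref{e:RE}.
\end{remark}

\subsection{An outline of the paper}
Section~\ref{s:response} turns Problem~\ref{p:problem} into a convolution equation on an interval and formulates an assumption on the echoes in its kernel. Under this assumption, Section~\ref{s:criterion} gives a necessary and sufficient condition for the existence of the gain, and Section~\ref{s:approx} treats the approximating gains. The assumption is verified for the ring in Section~\ref{s:ring} and for convex cavities in Section~\ref{s:convex}, where the two theorems are proved.

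\section{On the boundary response of Maxwell's equations}\label{s:response}

Inner products are linear in the first variable. We write $\hat f(\omega)=\int e^{-i\omega r}f(r)\,dr$, and $m(D)$ for the Fourier multiplier with symbol $m(\omega)$. Functions of $r$ take values in $U$ unless stated otherwise.

\subsection{The optimality condition}
The operator $B$ is admissible. This follows from Eller's well-posedness theorem \cite{El}; see \cite[Proposition~2.1 and Remark~2.5]{BE}. As $e^{rA}$ is a unitary group, it means that
\[
(\Psi x)(r)=B^*e^{rA}x,\qquad r\in\R,
\]
extends to a bounded map from $Y$ to $L^2(I;U)$ for each bounded interval $I$, with a norm that depends only on the length of $I$. For compactly supported $g\in L^2$ we have $\Psi^*g=\int e^{-rA}Bg(r)\,dr$. Moreover, $\Psi$ maps $\cD(A)$ into $H^1_{\rm loc}$, and $\Psi^*$ maps compactly supported $H^1$ functions into $\cD(A)$. Set $\cK=\Psi\Psi^*$.

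Let $\tau=T-t$, and let $1_\tau$ be the indicator of $(0,\tau)$. After shifting the control to $(0,\tau)$, the final state is $e^{\tau A}(x+\Psi^*g)$ and the cost is $\alpha\|g\|^2+\|x+\Psi^*g\|^2$. Minimizing, we obtain
\begin{equation}\label{e:P}
P(t)=(I+\alpha^{-1}\Psi^*1_\tau\Psi)^{-1},\qquad g_{\rm opt}(t+\cdot)=-\alpha^{-1}1_\tau\Psi P(t)x .
\end{equation}
The first identity is Flandoli's dual representation \cite{Fl}; see also \cite[Section~5]{BE}. Consequently $\phi=\Psi P(t)x$ solves
\begin{equation}\label{e:WH}
\phi+\alpha^{-1}\cK(1_\tau\phi)=f\quad\text{on }\R
\end{equation}
with $f=\Psi x$. Since $1_\tau\cK1_\tau\ge0$, equation \eqref{e:WH} has a unique solution $\phi_f$ for every uniformly locally square integrable $f$. By substitution,
\begin{equation}\label{e:source}
\Psi P(t)\Psi^*d=\alpha(d-\phi_d),\qquad d\in L^2(0,\tau;U).
\end{equation}
Finally,
\begin{equation}\label{e:Abel}
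B_\lambda^\pm x=\cA_\lambda^\pm\Psi x,\qquad\text{where}\quad \cA_\lambda^\pm\phi=\lambda\int_0^\infty e^{-\lambda r}\phi(\pm r)\,dr .
\end{equation}
Thus the gain is governed by the behaviour of $\phi$ near $r=0$. We first record a small gain of regularity, obtained by a standard interpolation argument (cf.\ \cite{Sn}).

\begin{lemma}\label{l:reg}
There is $\beta\in(0,1/8)$ such that $\|1_\tau\phi_f\|_{H^{2\beta}}\lesssim\|1_\tau f\|_{H^{2\beta}}$ uniformly for $0<\tau\le T$. The bound remains uniform if $\cK$ is replaced by $\Psi\cJ\Psi^*$, where $0\le\cJ\le I$ commutes with $e^{rA}$. Also, $1_\tau\phi_f$ depends continuously in $L^2$ on $(\tau,f)\in(0,T]\times L^2(0,T;U)$.
\end{lemma}

\begin{proof}
The operator $\mathcal T=I+\alpha^{-1}1_\tau\Psi\cJ\Psi^*1_\tau$ satisfies $I\le\mathcal T\le c$ on $L^2(\R;U)$, so $\|I-\mathcal T/c\|\le1-1/c$ there. Between smooth cutoffs, $\Psi\cJ\Psi^*$ is bounded on $L^2$ and on $H^1$. Multiplication by $1_\tau$ is uniformly bounded on $H^{1/4}$. Hence $\mathcal T$ is uniformly bounded on $H^{1/4}$. By interpolation, $I-\mathcal T/c$ is a uniform strict contraction on $H^{2\beta}$ for small $\beta$, and the Neumann series gives the bound. The last assertion holds because $\mathcal T$ is strongly continuous in $\tau$ on $L^2$ and $\|\mathcal T^{-1}\|\le1$.
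\end{proof}

\subsection{The kernel and its echoes}
The operator $\cK$ is convolution with $k(r)=B^*e^{rA}B$. Precisely, for $u\in U$ and any $\lambda>0$,
\begin{equation}\label{e:k}
ku=(\lambda-\partial_r)\Psi(\lambda-A)^{-1}Bu\in H^{-1}_{\rm loc}.
\end{equation}
We have $k(-r)=k(r)^*$. Recall that for $\Re s>0$ the field $(s-A)^{-1}Bu$ solves \eqref{e:maxwell} with $\partial_t$ replaced by $s$ and with boundary datum $u$.

\begin{lemma}\label{l:low}
Let $\psi\in C_c^\infty(\R)$ or $\psi(r)=e^{-|r|}$. For $\lambda\ge1$ and $u\in U$,
\[
\int_{|\omega|\le\lambda}\|\widehat{\psi k}(\omega)u\|_U^2\,d\omega\lesssim\lambda\|u\|_{L^2(\Gamma)}^2+\|u\|_U^2 .
\]
\end{lemma}

\begin{proof}
Let $y=(\lambda-A)^{-1}Bu$. By \eqref{e:k}, $\widehat{\psi k}\,u=(\lambda-i\omega)\widehat{\psi\Psi y}+\widehat{\psi'\Psi y}$. So the integral is at most $C\lambda^2\|y\|_Y^2$. Choose $h\in H^1(\Omega)$ with $\nu\times h=u$ and
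\[
\lambda^2\|h\|_{L^2}^2+\|\nabla h\|_{L^2}^2\lesssim\lambda\|u\|_{L^2(\Gamma)}^2+\|u\|_U^2 .
\]
In boundary charts, the extension with symbol $\exp(-x_3\sqrt{\lambda^2+|\xi|^2})$ has this property. Then $y-(0,h)=(\lambda-A)^{-1}(\ve^{-1}\nabla\times h,-\lambda h)$. Hence $\lambda\|y\|_Y\lesssim\lambda\|h\|_{L^2}+\|\nabla h\|_{L^2}$.
\end{proof}

\begin{assumption}[Echoes]\label{a:E}
There are $\ell>0$ and compact operators $K_n^\pm$ on $U$, $n\in\Z$, with the following properties. The matrices $(K^\pm_{j-i})_{0\le j,i\le N}$ are self-adjoint and non-negative for all $N$. With $K_n(\omega)=K_n^\pm$ for $\pm\omega>0$, the remainder
\[
k^\flat_\psi(\omega)=\widehat{\psi k}(\omega)-\sum_n\psi(n\ell)e^{-in\ell\omega}K_n(\omega)
\]
satisfies
\begin{equation}\label{e:E}
\int_\R\langle\omega\rangle^{-2\eta}\|k^\flat_\psi(\omega)u\|_U^2\,d\omega\le C_{\psi,\eta}\|u\|_U^2
\end{equation}
for every real even $\psi\in C_c^\infty(\R)$ and every $\eta>0$. We say that the assumption holds \emph{without loss} if $\eta=0$ is allowed.
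\end{assumption}

\section{The optimal control problem: a criterion for the existence of the gain}\label{s:criterion}

In this section and the next, Assumption~\ref{a:E} is in force and
\[
N\ell<\tau=T-t<(N+1)\ell
\]
for a fixed integer $N\ge0$.

\subsection{The effective weights}
Let $M_\pm=I+\alpha^{-1}(K_{j-i}^\pm)_{0\le j,i\le N}$. Define operators $R_\pm$ and columns $X^\pm=(X_0^\pm,\dots,X_N^\pm)^{\mathsf T}$ by
\begin{equation}\label{e:Schur}
X_0^\pm=I,\qquad M_\pm X^\pm=(R_\pm,0,\dots,0)^{\mathsf T}.
\end{equation}
Then $R_\pm$ is a Schur complement of $M_\pm\ge I$. So $R_\pm\ge I$, and $R_\pm-I$ is compact. We write $R(\omega)$, $X_j(\omega)$ for the corresponding piecewise constant symbols. Put
\[
\Theta=\frac1{2\pi}\log\big(R_-^{-1/2}R_+R_-^{-1/2}\big),\qquad S=e^{\pi\Theta/2}R_-^{1/2},\qquad V(s)=s^{-i\Theta}S .
\]
The operator $\Theta$ is compact and self-adjoint, and it vanishes exactly when $R_+=R_-$. Both $V$ and $V^{-1}$ are bounded and holomorphic in $\Re s>0$, and
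\begin{equation}\label{e:factor}
V(i\omega)^*V(i\omega)=S^*e^{\pm\pi\Theta}S=R_\pm\qquad(\pm\omega>0).
\end{equation}

Let $\cC=C^\beta(\R;U)\cap L^2(\R;U)$, with $\beta$ as in Lemma~\ref{l:reg}. We use two standard facts.
\begin{enumerate}
\item[(C1)] A family which is bounded in $\cC$ and converges in $L^2$ converges uniformly.
\item[(C2)] If $|\omega|^j\|m^{(j)}(\omega)\|_{\cL(U)}\le C$ for $j\le2$ and $\omega\ne0$, then $m(D)$ is bounded on $\cC$, with norm $O(C)$.
\end{enumerate}
For (C2), note that the dyadic pieces of $m$ have kernels bounded in $L^1(\R;\cL(U))$, while the frequencies $|\omega|\le1$ are controlled by the $L^2$ norm.

\subsection{Reduction to a half-line}
Choose $\delta>0$ with $N\ell+\delta<\tau<(N+1)\ell-\delta$, and a real $\chi\in C_c^\infty(-\delta,\delta)$ equal to $1$ near $0$. For any function $f$ put $f_j(r)=\chi(r)f(r+j\ell)$.

\begin{lemma}\label{l:loc}
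For $g\in L^2$ supported in $[0,(N+1)\ell-\delta]$ and $0\le j\le N$,
\[
(\cK g)_j=\sum_{i=0}^NK_{j-i}(D)g_i+\cR_jg,
\]
where $\cR_j$ is bounded in $L^2$ and $\|\cR_jg\|_\cC\lesssim\|g\|_{H^{2\beta}}$. If Assumption~\ref{a:E} holds without loss, then for $w\in U$ the Fourier transform of $(\cR_jg,w)_U$ has $L^1$ norm at most $C\|g\|_{L^2}\|w\|_U$.
\end{lemma}

\begin{proof}
Take $\psi=1$ on $[-(N+2)\ell,(N+2)\ell]$, so that $(\cK g)_j=((\psi k)*g)_j$. Since $g_i=0$ unless $0\le i\le N$, the formula holds with
\[
\cR_jg=\sum_n\psi(n\ell)\,[\chi,K_n(D)]\,g(\cdot+(j-n)\ell)+(k_\psi^\flat(D)g)_j .
\]
The commutator of $\chi$ with the Hilbert transform maps $L^2$ to $H^1$, so the sum satisfies both estimates. As $k_\psi^\flat(\omega)$ is self-adjoint, \eqref{e:E} gives
\[
\int\langle\omega\rangle^{\eta}\,|(k_\psi^\flat\hat g,w)_U|\,d\omega\le\|\langle\omega\rangle^{2\eta}\hat g\|_{L^2}\|\langle\omega\rangle^{-\eta}k_\psi^\flat w\|_{L^2}\lesssim\|g\|_{H^{2\eta}}\|w\|_U .
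\]
Taking $\eta=\beta$ and the supremum over unit vectors $w$ gives the H\"older bound. Taking $\eta=0$ gives the last assertion. Boundedness in $L^2$ is clear from the defining identity.
\end{proof}

Let $\phi=\phi_f$ and $g=1_\tau\phi$. Then $\phi_j=g_j$ for $1\le j\le N$, and $\phi_0=g_0+\phi_-$, where $\phi_-$ is supported in $r\le0$. By \eqref{e:WH} and Lemma~\ref{l:loc},
\begin{equation}\label{e:system}
\phi_j+\alpha^{-1}\sum_{i=0}^NK_{j-i}(D)g_i=f_j-\alpha^{-1}\cR_jg,\qquad0\le j\le N .
\end{equation}
Apply $X_j(D)^*$ and sum over $j$. By the adjoint of \eqref{e:Schur},
\[
R(D)g_0+\phi_-=\sum_jX_j(D)^*(f_j-\alpha^{-1}\cR_jg).
\]
Write $V$ also for the multiplier $V(iD)$, put $V^{-*}=(V^*)^{-1}$, and define
\begin{equation}\label{e:Xi}
\Xi_f=V^{-*}\sum_{j=0}^NX_j(D)^*(f_j-\alpha^{-1}\cR_jg)\in L^2 .
\end{equation}
By \eqref{e:factor}, $\Xi_f=Vg_0+V^{-*}\phi_-$. The first summand is supported in $r\ge0$ and the second in $r\le0$. Therefore
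\begin{equation}\label{e:split}
g_0=V^{-1}(1_{r>0}\Xi_f),\qquad\phi_-=V^*(1_{r<0}\Xi_f).
\end{equation}
Take Laplace transforms at $\pm\lambda$. Since $\cA_\lambda^\pm(\phi-\phi_0)\to0$, we find
\begin{equation}\label{e:means}
\cA_\lambda^+\phi_f=S^{-1}\lambda^{i\Theta}\cA_\lambda^+\Xi_f+o(1),\qquad
\cA_\lambda^-\phi_f=S^*\lambda^{i\Theta}\cA_\lambda^-\Xi_f+o(1).
\end{equation}
If $f\in H^1_{\rm loc}$, then $\Xi_f\in\cC$ by Lemmas~\ref{l:reg} and~\ref{l:loc} and by (C2). In that case $\cA_\lambda^\pm\Xi_f\to\Xi_f(0)$, and \eqref{e:means} shows that $\Xi_f(0)$ does not depend on $\chi$. We define
\[
\cG(t)x=\Xi_{\Psi x}(0),\qquad x\in\cD(A).
\]

\begin{proposition}\label{p:gain}
The operator $\cG(t)$ belongs to $\cL(\cD(A),U)$ and is strongly continuous in $t$. The asymptotics \eqref{e:asy} and the Riccati equation \eqref{e:RE} hold.
\end{proposition}

\begin{proof}
The asymptotics follow from \eqref{e:Abel} and \eqref{e:means}. One cutoff $\chi$ serves for all times near $t$. The map $(t,x)\mapsto\Xi_{\Psi x}$ is then locally bounded from $\R\times\cD(A)$ to $\cC$, and continuous into $L^2$ by Lemma~\ref{l:reg}. By (C1) it is continuous for uniform convergence. This proves the assertions on $\cG$.

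For small $\vartheta>0$ let $\widetilde P=e^{-\vartheta A}P(t+\vartheta)e^{\vartheta A}$. By \eqref{e:P}, $P(t)^{-1}-\widetilde P^{-1}=\alpha^{-1}\Psi^*1_\vartheta\Psi$. Hence, for $x,x'\in\cD(A)$,
\[
(P(t+\vartheta)e^{\vartheta A}x,e^{\vartheta A}x')_Y-(P(t)x,x')_Y=\frac1\alpha\int_0^\vartheta(\phi(r),\tilde\phi(r-\vartheta))_U\,dr,
\]
where $\phi=\Psi P(t)x$ and $\tilde\phi=\Psi P(t+\vartheta)e^{\vartheta A}x'$. Let $\Xi,\widetilde\Xi$ be the corresponding functions \eqref{e:Xi}. The integral is the inner product in $L^2(\R;U)$ of $g_0$ and $\tilde\phi_-(\cdot-\vartheta)$. By \eqref{e:split}, and because $V$ commutes with translations, it equals
\[
\int_0^\vartheta(\Xi(r),\widetilde\Xi(r-\vartheta))_U\,dr=\vartheta\,(\cG(t)x,\cG(t)x')_U+o(\vartheta).
\]
Since $P$ is strongly continuous, \eqref{e:RE} follows with a right derivative. A continuous function with a continuous right derivative is of class $C^1$.
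\end{proof}

\subsection{Non-existence of the gain}
Expanding in eigenvectors of $\Theta$, one sees that $\lambda^{i\Theta}w$ converges weakly if and only if $\Theta w=0$. The same is true along the integers. It remains to show that the oscillating components are really present.

\begin{lemma}\label{l:test}
Let $\Theta v=\gamma v$ with $\gamma\ne0$, and put $u=R_-^{-1/2}v$. Suppose that
\begin{equation}\label{e:nondeg}
X_j^+u\ne e^{2\pi\gamma}X_j^-u
\end{equation}
for some $0\le j\le N$. Then there is $d\in C_c^\infty((j\ell,\tau);U)$ with $(\Xi_d(0),v)_U\ne0$.
\end{lemma}

\begin{proof}
Take $d(r)=\zeta(\lambda(r-j\ell))w$, with $\zeta\in C_c^\infty(0,\infty)$, $w\in U$ and $\lambda$ large. Then $\|d\|_{H^{2\beta}}\to0$ as $\lambda\to\infty$, so the terms $\cR_ig$ contribute $o(1)$ to $\Xi_d(0)$. We have
\begin{equation}\label{e:Vv}
V(i\omega)^{-1}v=e^{-\pi\gamma}|\omega|^{i\gamma}u\quad(\omega>0),\qquad V(i\omega)^{-1}v=|\omega|^{i\gamma}u\quad(\omega<0).
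\end{equation}
Set $I_\pm=\int_{\pm\omega>0}|\omega|^{-i\gamma}\hat\zeta(\omega)\,d\omega$. Fourier inversion gives
\[
2\pi\lambda^{i\gamma}(\Xi_d(0),v)_U=e^{-\pi\gamma}I_+\,(w,X_j^+u)_U+I_-\,(w,X_j^-u)_U+o(1).
\]
For $r>0$ one has $\int_0^\infty\omega^{-i\gamma}e^{\mp ir\omega}d\omega=c_\gamma(\pm ir)^{i\gamma-1}$ in the sense of distributions, with $c_\gamma\ne0$. Hence $I_+=-e^{-\pi\gamma}I_-$, and $I_-\neq0$ if $\int\zeta(r)r^{i\gamma-1}dr\ne0$. The right-hand side therefore tends to $I_-\,(w,X_j^-u-e^{-2\pi\gamma}X_j^+u)_U$, which is not zero for suitable $w$.
\end{proof}

\begin{proposition}\label{p:criterion}
We have $\Theta\cG(t)=0$ if and only if $R_+=R_-$. Thus either limit in \eqref{e:asy} exists weakly on all of $\cD(A)$ if and only if $R_+=R_-$, and then both exist in norm.
\end{proposition}

\begin{proof}
If $R_+\ne R_-$, then $\Theta$ has an eigenvalue $\gamma\ne0$, and \eqref{e:nondeg} holds for $j=0$. Take $d$ from Lemma~\ref{l:test} and $x=\Psi^*d\in\cD(A)$. Since $d$ vanishes near $0$, \eqref{e:source} and \eqref{e:means} give $\cG(t)x=-\alpha\,\Xi_d(0)$. So $\Theta\cG(t)x\ne0$. The converse is trivial.
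\end{proof}

For rough states we compare two different times, so that the contribution of $f$ to \eqref{e:Xi} cancels.

\begin{proposition}\label{p:dense}
Suppose that Assumption~\ref{a:E} holds without loss, that $T>N\ell$, and that \eqref{e:nondeg} holds with $j=N$ for some eigenvalue $\gamma\ne0$ and eigenvector $v$ of $\Theta$. Then the conclusion of {\bf S5} holds.
\end{proposition}

\begin{proof}
Let $N\ell<\tau_1<\tau_2<(N+1)\ell$ with $\tau_2\le T$. Write $P_i=P(T-\tau_i)$ and use one cutoff $\chi$ for both times.

\smallskip
\noindent{\bf a.} By \eqref{e:Vv}, on each half-line $X_j(\omega)V(i\omega)^{-1}v$ is a fixed vector times a bounded scalar function. So the last assertion of Lemma~\ref{l:loc} shows that the terms $\cR_jg$ contribute to $(\Xi_f,v)_U$ a continuous function bounded by $C\|g\|_{L^2}$.

For $x\in Y$ and $f=\Psi x$, the terms $f_j$ in \eqref{e:Xi} are the same for $\tau_1$ and $\tau_2$. Put $v^+=S^*v$ and $v^-=S^{-1}v$. By \eqref{e:means} there is a bounded linear functional $c$ on $Y$ such that
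\[
(B_\lambda^\pm(P_2-P_1)x,v^\pm)_U=\lambda^{i\gamma}c(x)+o(1).
\]
If the limit of a given sign exists weakly at both times, then $c(x)=0$.

\smallskip
\noindent{\bf b.} If $d\in L^2(\tau_1,\tau_2;U)$, then $d_j=0$ for $0\le j\le N$. In the same way, $\tilde c(d)=(\Xi_d,v)_U(0)$, computed for $\tau=\tau_2$, is a bounded functional on $L^2(\tau_1,\tau_2;U)$. By \eqref{e:source},
\[
(B_\lambda^\pm P_2\Psi^*d,v^\pm)_U=-\alpha\lambda^{i\gamma}\tilde c(d)+o(1).
\]
In particular, $\tilde c$ vanishes on the kernel of $\Psi^*$ in $L^2(\tau_1,\tau_2;U)$. Moreover,
\[
P_2-P_1=-\alpha^{-1}P_2\Psi^*1_{(\tau_1,\tau_2)}\Psi P_1,
\]
so $c(x)=\tilde c(1_{(\tau_1,\tau_2)}\Psi P_1x)$. Suppose $c=0$. Since $P_1$ is onto, $\tilde c$ vanishes on the range of $1_{(\tau_1,\tau_2)}\Psi$. It also vanishes on the orthogonal complement of this range, which is the kernel just mentioned. Hence $\tilde c=0$. By Lemma~\ref{l:test}, this is impossible if $\tau_2$ is fixed and $\tau_1$ is close enough to $N\ell$.

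\smallskip
\noindent{\bf c.} The set in {\bf S5} is a linear subspace of $Y$. If it were dense, it would contain a countable dense subset of $Y$, for all of whose elements the limit exists outside one null set of times. Choose $\tau_2$, and then $\tau_1$ close to $N\ell$, avoiding this null set. Step {\bf a} gives $c=0$, contrary to step {\bf b}.
\end{proof}

\section{Approximating the gain via proper Riccati equations}\label{s:approx}

We use the following case of the Gohberg--Leiterer factorization theorem \cite{GL}; see also \cite[Chapter~5]{Mi1}. Let $\widetilde R(\omega)$ be uniformly positive definite, and equal to a constant plus the Fourier transform of an element of $L^1(\R;\cL(U))$. Then $\widetilde R(\omega)=\widetilde V(i\omega)^*\widetilde V(i\omega)$, where $\widetilde V$ and $\widetilde V^{-1}$ are constants plus Laplace transforms of elements of $L^1(0,\infty;\cL(U))$.

\begin{proposition}\label{p:approx}
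There is a unitary operator $\cU$, depending on $t$ only through $N$, such that \eqref{e:asy-n} holds for all $x\in\cD(A)$. If $N=0$ and $K_0^+=K_0^-$, then $\cU=I$.
\end{proposition}

\begin{proof}
{\bf a.} The regularized final weight is $\cJ_n=(I-A^2/n^2)^{-1}$. It satisfies $\Psi\cJ_n=m_n(D)\Psi$, where $m_n(\omega)=(1+\omega^2/n^2)^{-1}$ is the Fourier transform of $\frac n2e^{-n|r|}$. As in \eqref{e:P}, the continuous function $\phi^n=\Psi P_n(t)x$ solves
\[
\phi^n=m_n(D)(f-\alpha^{-1}\cK g^n),\qquad g^n=1_\tau\phi^n,\quad f=\Psi x,
\]
and $B^*P_n(t)x=\phi^n(0)$. By Lemma~\ref{l:reg}, $g^n$ is bounded in $H^{2\beta}$. Since $\cJ_n\to I$ strongly, $g^n\to g$ in $L^2$.

The commutator $[\chi,m_n(D)]$ has kernel $\frac n2e^{-n|r-r'|}(\chi(r)-\chi(r'))$. It maps uniformly locally square integrable functions to $H^1$ with norm $O(1)$, and to $L^2$ with norm $O(1/n)$. Thus \eqref{e:system} holds for $\phi^n$, with $m_n(D)K_{j-i}(D)$ in place of $K_{j-i}(D)$. The new right-hand sides are bounded in $\cC$ and converge in $L^2$ to those of \eqref{e:system}.

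Define $\mathsf R(\omega)$ and $\mathsf X_j(\omega)$ as in \eqref{e:Schur}, starting from $I+\alpha^{-1}(1+\omega^2)^{-1}(K_{j-i}(\omega))$. These symbols are smooth on each closed half-line and satisfy the bounds in (C2). Their limits at $0^\pm$ are $R_\pm$ and $X_j^\pm$, and $\mathsf R(\infty)=I$. Eliminating as before,
\begin{equation}\label{e:half-n}
\mathsf R(D/n)g_0^n+\phi_-^n=F^n,
\end{equation}
where $F^n$ is bounded in $\cC$ and converges in $L^2$ to $V^*\Xi_f$.

\smallskip
\noindent{\bf b.} We now factor $\mathsf R$. Let $W(s)=(s/(1+s))^{-i\Theta}S$, and put $\widetilde R(\omega)=W(i\omega)^{-*}\mathsf R(\omega)W(i\omega)^{-1}$. The function $W(i\omega)^*W(i\omega)$ is smooth on each closed half-line, with limits $R_\pm$ at $0^\pm$. Hence
\[
m(\omega)=\widetilde R(\omega)-\frac{I+\omega^2S^{-*}S^{-1}}{1+\omega^2}
\]
satisfies $|\omega|^j\|m^{(j)}(\omega)\|\lesssim\min(|\omega|,|\omega|^{-1})$ for $j\le2$. Summing its dyadic pieces shows that $m$ is the Fourier transform of an element of $L^1(\R;\cL(U))$. So the factorization theorem applies to $\widetilde R$.

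After multiplying $\widetilde V$ on the left by a unitary operator, we may assume that $\widetilde V(\infty)=S^{-1}$. Then $\mathsf V=\widetilde VW$ is a factor of $\mathsf R$ with $\mathsf V(+\infty)=I$. The operator $\cU=\widetilde V(0)$ is unitary, because $\widetilde R(0)=I$. If $N=0$ and $R_+=R_-=R$, we may take $\mathsf V(s)=(s+R^{1/2})/(s+1)$, and then $\cU=I$.

\smallskip
\noindent{\bf c.} Put $\Xi^n=\mathsf V(iD/n)^{-*}F^n\in\cC$. As in \eqref{e:split}, equation \eqref{e:half-n} gives $\cA_\lambda^+g_0^n=\mathsf V(\lambda/n)^{-1}\cA_\lambda^+\Xi^n$. Letting $\lambda\to\infty$, we get $\phi^n(0)=\Xi^n(0)$. Next,
\[
W(s/n)=n^{i\Theta}(1+s/n)^{i\Theta}V(s).
\]
By (C1) and (C2), the functions $n^{-i\Theta}W(iD/n)^{-*}F^n$ are bounded in $\cC$ and converge uniformly to $\Xi_f$. Finally, $\widetilde V(iD/n)^{-*}$ is convolution with a fixed finite operator-valued measure of total mass $\cU$, rescaled by $1/n$. Therefore $\Xi^n(0)=\cU n^{i\Theta}\Xi_f(0)+o(1)$.
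\end{proof}

\section{The gain operator in the case of the birefringent ring}\label{s:ring}

\subsection{The echoes}
The coordinates $(\rho\cos\theta,\rho\sin\theta,\varphi)$ in \eqref{e:ring} are positively oriented, and they identify $\Omega$ with the product of a disc and a circle. Pull back $e$ and $h$ as one-forms. The system \eqref{e:maxwell} keeps its form, and its coefficients become the constant matrices $\diag(1,1,a^2)$ and $\diag(1,1,b^2)$.

Let the subscripts $1,2$ denote the components of a tangential field along the unit vectors in the directions of $\theta$ and $\varphi$. In the new coordinates, the control is $(\varpi g_1,g_2)$ and the tangential electric field is $(e_1,\varpi e_2)$. We use these representatives from now on. Then $U=H^{1/2}(\T^2;\C^2)$, the pairing of $e_{\tan}$ with $g$ is that of $L^2(\T^2)$, and $\Lambda^{-1}$ becomes
\[
L=\diag(\varpi,1)\,\Lambda^{-1}\diag(1,\varpi^{-1}),\qquad (Lv,g)_U=(v,g)_{L^2(\T^2)} .
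\]
Let $(\sH u)(\theta,\varphi)=u(\theta+\pi,\varphi)$, and define
\begin{equation}\label{e:Cn}
C_n^\pm=\diag\Big(2b\,(\mp i\sH)^{n/q}\,1_{q\mid n},\ \ 2a^{-1}(\pm i\sH)^{n/p}\,1_{p\mid n}\Big),\qquad n\in\Z .
\end{equation}

\begin{proposition}\label{p:ring-E}
For the ring, Assumption~\ref{a:E} holds without loss, with $K_n^\pm=LC_n^\pm$.
\end{proposition}

\begin{proof}
The operators $K_n^\pm$ are compact. Their Toeplitz matrices are self-adjoint and non-negative because $\pm i\sH$ is unitary in $L^2(\T^2)$.

\smallskip
\noindent{\bf a.} Let $s=1+i\omega$, and let $Z(s)u$ be the tangential electric field of $y=(s-A)^{-1}Bu$. Take $\psi_0(r)=e^{-|r|}$. The Fourier transform of $\psi_0(r)e^{rA}$ is $2(s-A)^{-*}(s-A)^{-1}$, and Green's formula gives $\|y\|_Y^2=\Re(Z(s)u,u)_{L^2}$. Hence
\[
\widehat{\psi_0k}(\omega)=L\,(Z(s)+Z(s)^*),
\]
where the adjoint is taken in $L^2(\T^2)$.

We compute $Z$ on the mode $e^{i(\xi_1\theta+\xi_2\varphi)}$, $\xi\in\Z^2$. Put $m=\xi_1$ and $\kappa=(s^2+\xi_2^2)^{1/2}$, with $\Re\kappa>0$. Maxwell's equations express the components in the disc in terms of the axial ones:
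\[
\kappa^2e_\perp=-i\xi_2\nabla e_\varphi-s\nabla^\perp h_\varphi,\qquad
\kappa^2h_\perp=-i\xi_2\nabla h_\varphi+s\nabla^\perp e_\varphi,
\]
where $\nabla^\perp=(-\partial_2,\partial_1)$. The axial components satisfy $\Delta e_\varphi=a^2\kappa^2e_\varphi$ and $\Delta h_\varphi=b^2\kappa^2h_\varphi$ in the disc. Their radial parts are therefore multiples of the modified Bessel functions $I_m(a\kappa\rho)$ and $I_m(b\kappa\rho)$. The boundary datum is $(-h_\varphi,h_\theta)$. With $w_c=I_m'(c\kappa)/I_m(c\kappa)$ we obtain
\begin{equation}\label{e:Z}
Z(s)=\frac{sb\,w_b}{\kappa}\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac{\kappa}{sa\,w_a}\begin{pmatrix}\varsigma^2&\varsigma\\ \varsigma&1\end{pmatrix},\qquad\varsigma=\frac{\xi_1\xi_2}{\kappa^2}.
\end{equation}
For $\pm\omega>0$ put $z_c=\pm i(-1)^me^{-2cs}$ and
\[
Z_\infty=\diag\Big(b\,\frac{1-z_b}{1+z_b},\ \frac1a\,\frac{1+z_a}{1-z_a}\Big).
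\]
Expanding in geometric series gives $Z_\infty+Z_\infty^*=\sum_ne^{-|n|\ell}e^{-in\ell\omega}C_n^\pm$. Since $L$ maps $H^{-1/2}$ isomorphically onto $U$, estimate \eqref{e:E} for $\psi_0$ and $\eta=0$ will follow from
\begin{equation}\label{e:mode}
\int_\R|Z+Z^*-Z_\infty-Z_\infty^*|^2\,d\omega\lesssim\langle\xi\rangle^2\qquad\text{for each }\xi\in\Z^2 .
\end{equation}

\smallskip
\noindent{\bf b.} Fix a large constant $C_0$. The matrix $Z_\infty$ is uniformly bounded. Lemma~\ref{l:low}, applied to a single mode with $\lambda=C_0\langle\xi\rangle$, then bounds the part of \eqref{e:mode} where $|\omega|\le C_0\langle\xi\rangle$.

Let $|\omega|\ge C_0\langle\xi\rangle$. Then $\kappa/s$ is close to $1$, and $\frac12\le\Re\kappa\le2$ because $\Re\kappa\,\Im\kappa=\omega$. For $c\in\{a,b\}$ put $\zeta=c\kappa$ and $f(\rho)=I_m(\zeta\rho)$, so that $(\rho f')'=(\zeta^2\rho+m^2/\rho)f$. Let
\[
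E=\int_0^1\big(|f'|^2+(m^2\rho^{-2}+|\zeta|^2)|f|^2\big)\rho\,d\rho .
\]
Multiply the equation by $\bar\zeta\bar f$ and by $2\rho\bar f'$, integrate, and take real parts. Using $|\Im\zeta^2|\lesssim|\zeta|$, we get
\[
|\zeta|^2|f(1)|^2\,\Re w_c=E\,\Re\zeta,\qquad |f'(1)|^2-(\Re\zeta^2+m^2)|f(1)|^2\lesssim E .
\]
Since $-(\Re\zeta^2+m^2)\ge|\zeta|^2/2$, it follows that $|w_c|^2+1\lesssim\Re w_c$. So $w_c$ and $1/w_c$ are bounded, and by \eqref{e:Z} so is $Z$. This bounds the part of \eqref{e:mode} where $C_0\langle\xi\rangle\le|\omega|\le C_0\langle\xi\rangle^2$.

Finally, let $|\omega|\ge C_0\langle\xi\rangle^2$. Hankel's expansion with Olver's error bounds \cite[\S10.17(iv)]{NIST} gives, for $\pm\omega>0$,
\[
(2\pi\zeta)^{1/2}I_m(\zeta)=e^{\zeta}\pm i(-1)^me^{-\zeta}+O\big((1+m^2)/|\zeta|\big).
\]
Also $2I_m'=I_{m-1}+I_{m+1}$ and $\kappa=s+O(\xi_2^2/|\omega|)$. Hence $w_c=(1-z_c)/(1+z_c)+O(\langle\xi\rangle^2/|\omega|)$, and $Z-Z_\infty=O(\langle\xi\rangle^2/|\omega|)$. This completes the proof of \eqref{e:mode}.

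\smallskip
\noindent{\bf c.} A function $\psi\in C_c^\infty(\R)$ equals $\psi_1\psi_0$, with $\psi_1$ Lipschitz and compactly supported. Multiplication by $\psi_1$ preserves $L^2$. The inverse Fourier transform of $e^{-in\ell\omega}K_n(\omega)$ is a combination of $\delta(r-n\ell)$ and $\mathrm{p.v.}\,(r-n\ell)^{-1}$. Its product with $\psi_1(r)-\psi_1(n\ell)$ is therefore bounded in $L^2$, uniformly in $n$. Summing with the weights $e^{-|n|\ell}$ transfers \eqref{e:E} from $\psi_0$ to $\psi$.
\end{proof}

\subsection{The effective weights}
We say that an operator on $\T^2$ has \emph{order} $m$ if it maps $H^\sigma$ to $H^{\sigma-m}$ for all real $\sigma$. A $2\times2$ matrix of operators has \emph{type} $m$ if it has order $m$ and its off-diagonal entries have order $m-1$. Types add under composition, and $C_n^\pm$ has type $0$.

The operator $L$ has type $-1$, and $L_{11},L_{22}$ are elliptic. Furthermore,
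\begin{equation}\label{e:coupling}
L_{12}\text{ and }L_{21}\text{ do not have order }-3 .
\end{equation}
Indeed, the metric of $\Gamma$ is $d\theta^2+\varpi^2d\varphi^2$. In our orthonormal frame the off-diagonal entries of $\nabla^*\nabla$, and hence those of $\Lambda^2$, are $\pm2\varpi^{-2}\sin\theta\,\partial_\varphi$ modulo order zero. The principal symbol of $\Lambda$ is $|\xi|I$, with $|\xi|$ the Riemannian length. So the off-diagonal entries of $\Lambda^{-1}$ have the symbols $\mp i\varpi^{-2}\sin\theta\,\xi_2|\xi|^{-3}$ of order $-2$, which do not vanish identically.

\begin{proposition}\label{p:ring-R}
\begin{enumerate}
\item[\rm a)] If $p+q$ is even, then $R_+=R_-$ for every $N$.
\item[\rm b)] If $p+q$ is odd and $\lfloor N/pq\rfloor\equiv1$ or $2\pmod4$, then $R_+\ne R_-$.
\item[\rm c)] If $p+q$ is odd and $N=pq$, then \eqref{e:nondeg} holds with $j=N$ for some eigenvalue $\gamma\neq0$ and eigenvector $v$ of $\Theta$.
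\end{enumerate}
\end{proposition}

\begin{proof}
a) Both $p$ and $q$ are odd, so $C_n^-=(-1)^nC_n^+$. Thus $M_-$ is conjugate to $M_+$ by $\diag((-1)^j)$, and the Schur complements agree.

\smallskip
b) Let $M'_\pm=I+Q_\pm$ be the block of $M_\pm$ with indices $1,\dots,N$. The entries of $Q_\pm$ have type $-1$. On every Sobolev space $M_\pm'$ is Fredholm of index zero with a smooth kernel, and this kernel is trivial since $M'_\pm\ge I$ on $U^N$. So its inverse has order zero. From $(M'_\pm)^{-1}=I-Q_\pm+Q_\pm(M'_\pm)^{-1}Q_\pm$ we see that the entries of $(M_\pm')^{-1}-I$ have type $-1$. By \eqref{e:Schur},
\begin{align}
X_j^\pm&=-\alpha^{-1}LC_j^\pm+(\text{type }-2),\qquad 1\le j\le N,\label{e:Xj}\\
R_\pm&=I+\alpha^{-1}LC_0^\pm-\alpha^{-2}L\sum_{n=1}^NC_{-n}^\pm LC_n^\pm+(\text{type }-3).\notag
\end{align}
The operator $C_0^\pm$ and the diagonal entries of $C_{-n}^\pm LC_n^\pm$ do not depend on the sign. The off-diagonal entries of $C_{-n}^\pm LC_n^\pm$ vanish unless $n=jpq$ for an integer $j$. In that case \eqref{e:Cn} gives
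\[
(C_{-n}^\pm LC_n^\pm)_{12}=\frac{4b}{a}\,(\pm i)^{j(p+q)}\,\sH^{jp}L_{12}\sH^{jq}.
\]
Only odd $j$ contribute to the difference between the two signs, and their contributions alternate. By hypothesis the number of odd $j\le N/pq$ is odd. Hence
\[
(R_+-R_-)_{12}=-\frac{8b}{a\alpha^2}\,i^{p+q}\,L_{11}\sH^pL_{12}\sH^q+(\text{order }-4),
\]
and there is a similar formula for the entry $(2,1)$. In view of \eqref{e:coupling},
\begin{equation}\label{e:exact}
R_+-R_-\text{ has order }-3,\text{ and neither off-diagonal entry has order }-4 .
\end{equation}
In particular $R_+\ne R_-$.

\smallskip
c) Let $\Delta=R_-^{-1}R_+-I$. Since $R_-^{-1}-I$ has order $-1$, we have $\Delta=R_+-R_-$ modulo order $-4$. If $\Theta v=\gamma v$ and $u=R_-^{-1/2}v$, then $\Delta u=(e^{2\pi\gamma}-1)u$. Suppose that \eqref{e:nondeg} fails for $j=N$ whenever $\gamma\ne0$. Then
\[
(X_N^+-X_N^-)\Delta=X_N^-\Delta^2
\]
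on all these vectors $u$, including those with $\gamma=0$. Their span is dense, so the identity holds on $U$. Its right-hand side has order $-7$. By \eqref{e:Xj}, its left-hand side equals $-\alpha^{-1}L(C_N^+-C_N^-)(R_+-R_-)$ modulo order $-5$. Therefore $(C_N^+-C_N^-)(R_+-R_-)$ has order $-4$. But one of $p,q$ is odd, so one entry of the diagonal matrix $C_N^+-C_N^-$ is a non-zero multiple of $\sH$. A whole row of $R_+-R_-$ would then have order $-4$, contradicting \eqref{e:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:ring-E}, the results of Sections~\ref{s:criterion} and~\ref{s:approx} apply. Propositions~\ref{p:gain} and~\ref{p:approx} give {\bf S1} and {\bf S2}, and Proposition~\ref{p:ring-R}\,a) gives {\bf S3}. Since $\lfloor N/pq\rfloor=\lfloor(T-t)/T_*\rfloor$, statement {\bf S4} follows from {\bf S1} and Propositions~\ref{p:ring-R}\,b) and~\ref{p:criterion}. Propositions~\ref{p:ring-R}\,c) and~\ref{p:dense} give {\bf S5}.
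\end{proof}

\section{The gain operator in the case of a convex cavity}\label{s:convex}

We use the standard calculus of Fourier integral operators \cite[Chapter~25]{Ho}. The parametrix below is the classical one for transversal reflection (see \cite[Chapter~IX]{Ta}), written in terms of plane waves.

\begin{proposition}\label{p:convex-E}
Under the hypotheses of Theorem~\ref{t:convex}, Assumption~\ref{a:E} holds for any $\ell>0$, with $K_0^\pm=2\Lambda^{-1}$ and $K_n^\pm=0$ for $n\ne0$.
\end{proposition}

\begin{proof}
Fix $\psi$ and a bounded open interval $I$ containing $0$ and its support. For a smooth datum $g$ supported in $I$, we have $e^{rA}\Psi^*g=y^+-y^-$. Here $y^+$ and $y^-$ are the solutions of \eqref{e:maxwell} that vanish in the past and in the future, respectively. Thus $\Lambda\cK g$ is the difference of their tangential electric fields.

\smallskip
\noindent{\bf a.} For a function $\mathbf a(r,\vartheta)$ on $\R\times S^2$ with values orthogonal to $\vartheta$, the field
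\[
y_{\mathbf a}(r,\mathbf x)=\int_{S^2}(\mathbf a,\vartheta\times\mathbf a)(r-\mathbf x\cdot\vartheta,\vartheta)\,d\vartheta
\]
solves Maxwell's equations in the whole space. Its traces $\nu\times h$ and $e_{\tan}$ on $\R\times\Gamma$ are given by Fourier integral operators $\cM$ and $\cE$, with phase $\omega(r-r'-\mathbf x\cdot\vartheta)$.

Near a light ray that meets $\Gamma$ transversally, these operators split as $\cM_{\rm in}+\cM_{\rm out}$ and $\cE_{\rm in}+\cE_{\rm out}$, according to the points of entrance and exit. If $\nu\cdot\vartheta\ne0$, the projection from $\vartheta^\perp$ to $\nu^\perp$ is invertible. Consequently the four operators are associated with canonical graphs, and they are elliptic of the same order.

Let $Q$ be a pseudodifferential operator of order zero on $\R\times\Gamma$ that is microlocally the identity on $|\xi|\le|\omega|/3$ and is essentially supported in $|\xi|\le|\omega|/2$. We take $Q$, and all parametrices, properly supported and invariant under time translations. Put
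\[
\mathbf a_0=\cM_{\rm in}^{-1}Qg,\qquad\mathbf a_{n+1}=-\cM_{\rm in}^{-1}\cM_{\rm out}\mathbf a_n .
\]
The rays involved stay transversal to $\Gamma$, and they reflect a bounded number of times in a bounded time. Indeed, by positive curvature, successive small angles with $\Gamma$ satisfy $\theta_{n+1}=\theta_n+O(\theta_n^2)$, and the chords have lengths comparable to $\theta_n$.

Take $n_0$ large. The field $y_{\mathbf a_0+\dots+\mathbf a_{n_0}}$ is smooth on $\overline\Omega$ before the time interval $I$. Up to the end of $I$, its boundary datum is $Qg$ modulo a smooth function. Cut this field off in the past. Its difference from the forward solution with datum $Qg$ then solves a problem with smooth data, so it is smooth in time with values in $H(\mathrm{curl},\Omega)^2$. The backward solution is treated in the same way, exchanging ``in'' and ``out''. We obtain
\begin{equation}\label{e:parametrix}
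\Lambda\cK Qg=\sum_{|n|\le n_0+1}\cF_ng\quad\text{on }I,
\end{equation}
modulo an operator that maps every Sobolev space continuously into $C^\infty(I;H^{-1/2}(\Gamma))$. Here $\cF_n$ is a Fourier integral operator of order zero, associated with $n$ steps of the broken light ray. The operator
\[
\cF_0=(\cE_{\rm in}\cM_{\rm in}^{-1}-\cE_{\rm out}\cM_{\rm out}^{-1})Q
\]
is pseudodifferential. When $\vartheta=\mp\nu$ we have $\nu\times(\vartheta\times\mathbf a)=\pm\mathbf a$. So the principal symbol of $\cF_0$ equals $2I$ at $\xi=0$.

\smallskip
\noindent{\bf b.} Let $\Pi_\omega$ be the spectral projection of $\Lambda$ on $[0,|\omega|/4]$, and put $g_\omega=\psi(r)e^{i\omega r}\Pi_\omega u$. Then $\widehat{\psi k}(\omega)\Pi_\omega u=(\cK g_\omega)(0)$. The function $(I-Q)g_\omega$ is $O(|\omega|^{-\infty})\|u\|_{L^2}$ in every Sobolev norm, and $\|g_\omega\|_{H^{-j}}\lesssim|\omega|^{-j}\|u\|_{L^2}$ for all $j\geq 0$. By \eqref{e:parametrix},
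\[
\Lambda\widehat{\psi k}(\omega)\Pi_\omega=\sum_n\cF_n(\omega)\Pi_\omega+O(|\omega|^{-\infty})\quad\text{in }\cL(L^2,H^{-1/2}),
\]
where $\cF_n(\omega)$ is the Fourier transform in time of $\psi$ times the kernel of $\cF_n$. This is a compactly microlocalized semiclassical Fourier integral operator of order zero, with parameter $|\omega|^{-1}$, associated with $\mathfrak b^{n}$ (up to the sign of the covectors). In particular, it is uniformly bounded on $L^2(\Gamma)$.

The symbol of $\cF_0(\omega)-2\psi(0)$ vanishes on $O$, so its norm from $H^1$ to $L^2$ is $O(|\omega|^{-1})$. By interpolation, its norm from $H^{1/2}$ to $L^2$ is $O(|\omega|^{-1/2})$.

Let $n\ne0$. Work in local charts and frames, with cutoffs $\chi_1,\chi_2$, and consider the matrix element
\[
\big(\cF_n(\omega)\chi_1e^{i\xi\cdot\mathbf x},\chi_2e^{i\xi'\cdot\mathbf x}\big)_{L^2},\qquad|\xi|,|\xi'|\le c|\omega| .
\]
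It is an oscillatory integral. When $\xi=\xi'=0$, its critical points correspond to the points of $\mathfrak b^n(O)\cap O$, and they are non-degenerate by transversality. For small $c$ they remain uniformly non-degenerate. As $\dim\Gamma=2$, stationary phase bounds the matrix element by $C|\omega|^{-1}$.

Now expand two functions in local Fourier integrals. For frequencies below $c|\omega|$, use this bound and $\|\hat u\|_{L^1}\lesssim\|u\|_{H^{1+\eta}}$. The remaining part of $u$ has $L^2$ norm $O(|\omega|^{-1})\|u\|_{H^1}$, and for it we use the $L^2$ bound. It follows that the norm of $\cF_n(\omega)$ from $H^{1+\eta}$ to $H^{-1-\eta}$ is $O(|\omega|^{-1})$. Interpolating with the $L^2$ bound and adding all terms, we find
\begin{equation}\label{e:low-tan}
\|k_\psi^\flat(\omega)\Pi_\omega\|_{\cL(U)}\lesssim|\omega|^{-(1-\eta)/2},\qquad|\omega|\ge1 .
\end{equation}

\smallskip
\noindent{\bf c.} On $\lambda\le|\omega|\le2\lambda$, with $\lambda\ge1$, write $u=\Pi_\lambda u+u'$. Then $\lambda\|u'\|_{L^2}^2\le4\|u\|_U^2$ and $\|\Lambda^{-1}u'\|_U\le4\lambda^{-1}\|u\|_U$. We apply \eqref{e:low-tan} to $\Pi_\lambda u$ and Lemma~\ref{l:low} to $u'$, and get
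\[
\int_{\lambda\le|\omega|\le2\lambda}\|k_\psi^\flat(\omega)u\|_U^2\,d\omega\lesssim\lambda^\eta\|u\|_U^2 .
\]
Multiply by $\lambda^{-2\eta}$ and sum over dyadic $\lambda$. Together with Lemma~\ref{l:low} for $|\omega|\le1$, this proves \eqref{e:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:convex}]
Take $\ell>T$ in Proposition~\ref{p:convex-E}. Then $N=0$ for all $t\in[0,T)$, and $R_\pm=I+2\alpha^{-1}\Lambda^{-1}=R$. Thus $\Theta=0$ and $S=R^{1/2}$. Propositions~\ref{p:gain} and~\ref{p:approx} give all the assertions except genericity.

Let $\iota(\mathbf x,\xi)=(\mathbf x,-\xi)$. This map fixes $O$ pointwise and satisfies $\mathfrak b^n\iota\,\mathfrak b^n=\iota$. If transversality fails, there are $z\in O$ and a non-zero $w\in T_zO$ such that $\mathfrak b^nz\in O$ and $d\mathfrak b^nw$ is tangent to $O$. Then $\mathfrak b^{2n}z=z$ and $d\mathfrak b^{2n}w=w$. So the Poincar\'e map of a periodic reflecting ray has a root of unity as an eigenvalue. Petkov and Stojanov \cite{PS} proved that, for a residual set of smooth embeddings of the boundary, no periodic reflecting ray has this property. Since positive curvature is an open condition, the last assertion follows.
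\end{proof}

\end{document}
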